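# Majorizing the Environment: Less Conservative and Globally Optimized Specifications for Abstracted Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poort, Besselink, Fey and van de Wouw guarantee the stability and accuracy of an interconnection of $k$ reduced subsystems by a scaled small-gain test with $3k$ or $2k^2-k$ error blocks and prescribed weights. For stable linear subsystems in a stable interconnection, we replace this test by a linear matrix inequality with $k$ blocks, in which the low-level weights are unknowns. The new test accepts every reduced model that passes the earlier one in its strict form. On a family of interconnections with $kn$ states, it certifies an order independent of $n$, whereas the earlier test must retain $(k-8)n$ states for every choice of weights. At each frequency and for a prescribed margin, a sequence of semidefinite programs maximizes the geometric mean of the tolerances globally. We also prove a partial converse. In the limit of small errors with a nonzero first-order effect, the certified error is within a factor independent of $k$ of the true worst case, for arbitrary compact specification sets containing zero. A finite-error version holds when the coupling factors through the external channels.

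## 1. Introduction

Models of large engineering systems are usually assembled from subsystem models, and it is desirable to reduce these one at a time. Open-loop reduction does so without regard to the rest of the system. Structure-preserving reduction [6] takes the full interconnection into account, at a high computational cost. Abstracted reduction [1, 2] lies between the two: each subsystem is reduced in feedback with a low-order model of its environment.

A modular method needs a rule that turns a *high-level* specification, on the interconnected model, into *low-level* specifications, on the subsystems. Janssen et al. [3, 4] derived such rules for open-loop reduction from robust performance analysis. Zhang et al. [5] recently extended them to dynamic interconnections, with a stability guarantee and diagonal, frequency-dependent weights found by D–K iteration.

For abstracted reduction, the rule is the main theorem of Poort et al. [1, Theorem 3]. It is a sufficient condition in which every abstraction error is a repeated uncertainty block. Its weights are prescribed up to scalar factors, which are found by an alternating iteration [1, Theorem 4]. The numerical study in [1] identifies these weights as a major source of conservatism.

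Our first contribution is a stronger rule. We collect the closed-loop data in one Hermitian matrix and show that any block-diagonal majorant of this matrix defines valid low-level specifications (Theorem 1). The abstraction errors do not enter this inequality. They are traded against the reduction errors locally (Corollary 1). Every reduced model accepted by either variant of [1, Theorem 3], read with strict inequality, is also accepted by the new rule (Theorem 2).

Secondly, we optimize over all majorants with a prescribed margin, and hence over full weighting matrices. We prove convergence to the global optimum at each frequency, with an explicit rate (Theorem 3).

Thirdly, we bound the remaining conservatism by a factor that does not grow with $k$ (Theorem 4). The bound holds to first order in the errors, and for sufficiently small finite errors under a factorization assumption.

Finally, we show that the gain in certified order over the tests of [1, 3, 4, 5] is unbounded (Theorem 5). This remains true if those tests use the exact structured singular value.

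Several of our tools are known:

- The sufficiency argument is quadratic separation with a homotopy [7, 8, 9].
- Searches over local supply rates and multipliers appear in [10] for performance analysis and in [11] for decentralized stability. Frequency-wise combinations of stability criteria appear in [12].
- Weight optimization was studied in [13, 14], with a determinant criterion in [13].
- The proof of Theorem 3 follows the analysis of majorization–minimization under geodesic convexity in [16]. Related determinant problems appear in [15], and convexity in commuting scalings in [19].
- The Gaussian argument for Theorem 4 is adapted from the matrix cube theorems of [17], which include the constant $4/\pi$ for complex norm balls.

Section 2 gives the setting, and Section 3 proves the new guarantee. Section 4 optimizes the specifications, and Section 5 bounds their conservatism. Section 6 treats the example, and Section 7 concludes.

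*Notation:* $A^H$ is the conjugate transpose of $A$, $\|A\|$ its spectral norm, and $\succ$ the Loewner order. The proper, stable, real rational matrices form $\mathcal{RH}_\infty$. Frequencies range over $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, and the argument $i\omega$ is often omitted. Dropping a subsystem index means stacking vectors or forming a block-diagonal matrix, unless stated otherwise.

## 2. Problem setting

### 2.1. Interconnected systems

Subsystem $\Sigma_j$, $j=1,\dots,k$, has $m_j$ inputs $u_j$ and $p_j$ outputs $y_j$. With the interconnection dynamics $S$, the interconnected model is
$$\mathcal F_l(S,\Sigma)=S_{11}+S_{12}\Sigma(I-S_{22}\Sigma)^{-1}S_{21}.$$

**Assumption 1.** $S$, $\Sigma$ and $(I-S_{22}\Sigma)^{-1}$ belong to $\mathcal{RH}_\infty$.

Reduced models $\hat\Sigma_j$ are proper and real rational. We write $\Delta_j=\hat\Sigma_j-\Sigma_j$ and $\Lambda_C=\mathcal F_l(S,\hat\Sigma)-\mathcal F_l(S,\Sigma)$. Given $V_C,W_C\in\mathcal{RH}_\infty$, the high-level specification is
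$$\|V_C\Lambda_CW_C\|_\infty<1.\tag{1}$$

Define the stable transfer matrices
$$N=(I-S_{22}\Sigma)^{-1}S_{22},\quad B=(I-S_{22}\Sigma)^{-1}S_{21}W_C,\quad C=V_CS_{12}(I-\Sigma S_{22})^{-1}.$$
We denote the blocks of $N$ by $N_{jl}$, the block rows of $B$ by $B_j$, and the block columns of $C$ by $C_j$. If the external input is $W_Cw$ and $\delta=y-\Sigma u$, then
$$u=N\delta+Bw,\tag{2}$$
and the weighted output error is $C\delta$. Hence $V_C\Lambda_CW_C=C\Delta(I-N\Delta)^{-1}B$.

### 2.2. Abstracted reduction

The environment $E_j$ is the map from $y_j$ to $u_j$ obtained by connecting all other subsystems to $S$. *Environment abstraction* replaces it by $\check E_j=E_j+\Lambda_{E,j}$. *Subsystem abstraction* instead builds $\check E_j$ from $S$ and the models $\Sigma_l+\Lambda_{A,l}$, $l\ne j$. In both cases the reduction error is
$$F_j=\hat\Sigma_j(I-\check E_j\hat\Sigma_j)^{-1}-\Sigma_j(I-\check E_j\Sigma_j)^{-1},\tag{3}$$
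where both inverses are assumed to exist as rational matrices. In [1], $E_j$ and $F_j$ are called $E^j_{22}$ and $\tilde\Lambda_F^j$. Open-loop reduction is the case $\check E_j=0$.

### 2.3. The existing test

In [1], the environments are additionally assumed to be well-posed and internally stable. Each reduced subsystem is represented by
$$\xi_j=u_j-o_j,\qquad \eta_j=\Sigma_j(\xi_j+o_j'),\qquad y_j=\eta_j+f_j.\tag{4}$$
Here $f_j$ is the output of the block $F_j$ with input $\xi_j$. The signals $o_j$ and $o_j'$ are the outputs of two copies of $\check E_j$, with inputs $y_j$ and $\eta_j$. In each copy, the abstraction errors are separate additive blocks.

Removing all error blocks leaves the nominal systems of [1, Theorems 1 and 2]. (The first block of $N_E$ is printed there as $M$, whereas (4) gives $-M$.)

An error $\Lambda$ is *admissible* if it is stable and $\|W_\Lambda^{-1}\Lambda V_\Lambda^{-1}\|_\infty\le1$ for its prescribed bistable, biproper weights. Let $\mathcal N$ be the weighted nominal system. By [1, Theorem 3], admissible errors guarantee stability and (1) if
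$$\mathcal ND_r\mathcal N^H\prec D_\ell$$
for positive definite scalings that commute with the error structure. We read this inequality as strict on $\bar{\mathbb R}$. It is printed as non-strict, but the admissible sets are closed and (1) is strict. We also allow the scalings to depend on frequency.

The inequality is equivalent to $\mathcal N^HD_\ell^{-1}\mathcal N\prec D_r^{-1}$. In terms of signals, it says that
$$q_A+\sum_jq_{F,j}+\|C\delta\|^2-\|w\|^2<0\tag{5}$$
whenever $w$ and the outputs of the error blocks are not all zero. We need only two properties of these Hermitian forms.

- The form $q_{F,j}$ is a positive multiple of $\|V_{F_j}\xi_j\|^2-\|W_{F_j}^{-1}f_j\|^2$.
- The form $q_A$ has one term for each abstraction error, involving only the inputs and outputs of its copies. This term is nonnegative when all copies act as the same matrix within the admissible bound.

### 2.4. Problem statement

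We seek low-level specifications that guarantee internal stability and (1), accept every model certified by (5), and can be optimized globally. We also ask how far they are from being necessary.

## 3. Error analysis using majorants

### 3.1. Error relations

When the abstraction blocks are connected, $o_j=\check E_jy_j$ and $o_j'=\check E_j\eta_j$. The solutions of (4) are then parametrized by $v_j=\xi_j+o_j'$ and $f_j$:
$$u_j=v_j+\check E_jf_j,\qquad\delta_j=(I-\Sigma_j\check E_j)f_j,\qquad\xi_j=(I-\check E_j\Sigma_j)v_j.\tag{6}$$
Define
$$\Theta_j=(I-\Sigma_j\check E_j)F_j(I-\check E_j\Sigma_j),\qquad\Psi_j=\check E_jF_j(I-\check E_j\Sigma_j).$$
Setting $f_j=\tau F_j\xi_j$ in (6) gives $u_j=v_j+\tau\Psi_jv_j$ and $\delta_j=\tau\Theta_jv_j$.

**Lemma 1.** The rational matrix $I+\Psi_j$ is invertible, and $\Theta_j=\Delta_j(I+\Psi_j)$.

*Proof.* Omit the index. From (3),
$$F=(I-\Sigma\check E)^{-1}\Delta(I-\check E\hat\Sigma)^{-1},\qquad \check EF=(I-\check E\hat\Sigma)^{-1}-(I-\check E\Sigma)^{-1}.$$
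The second identity gives $I+\Psi=(I-\check E\hat\Sigma)^{-1}(I-\check E\Sigma)$. The first then gives the formula for $\Theta$. ∎

### 3.2. A stability and accuracy guarantee

**Definition 1.** At a given frequency, a *majorant* is a triple $(X,Y,Z)$ of block-diagonal matrices, with Hermitian blocks $X_j\in\mathbb C^{m_j\times m_j}$ and $Y_j\in\mathbb C^{p_j\times p_j}$ and arbitrary blocks $Z_j\in\mathbb C^{m_j\times p_j}$, such that
$$T:=\begin{bmatrix}X&Z\\Z^H&Y\end{bmatrix}\succ\Gamma:=\begin{bmatrix}BB^H&N\\N^H&C^HC\end{bmatrix}.\tag{7}$$

This inequality is linear in all unknowns and always feasible. It implies $X,Y\succ0$. We set $V_j=X_j^{-1/2}$, $W_j=Y_j^{-1/2}$ and
$$\pi_j(u_j,\delta_j)=(u_j-Z_j\delta_j)^HX_j^{-1}(u_j-Z_j\delta_j)-\delta_j^HY_j\delta_j.\tag{8}$$
The associated low-level specification is
$$\mathbb B_j=\{\Delta_j\mid\pi_j(v,\Delta_jv)\ge0\ \ \forall v\}=\{\Delta_j\mid\|W_j^{-1}\Delta_j(I-Z_j\Delta_j)^{-1}V_j^{-1}\|\le1\}.$$
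The inverse exists on the first set, since $(I-Z_j\Delta_j)v=0$ forces $\Delta_jv=0$ and hence $v=0$. Thus the error is measured in a feedback loop with $Z_j$, which is a design variable.

**Lemma 2.** Let $X\succ0$ and let $Y$ be Hermitian. Then (7) holds if and only if
$$\sum_j\pi_j(u_j,\delta_j)+\|C\delta\|^2-\|w\|^2<0\tag{9}$$
for all $(\delta,w)\ne0$, with $u$ given by (2). The equivalence also holds with non-strict inequalities.

*Proof.* Consider the Hermitian form in $(\lambda,\delta,w)$
$$2\operatorname{Re}\lambda^H\big((N-Z)\delta+Bw\big)-\lambda^HX\lambda-\delta^HY\delta+\|C\delta\|^2-\|w\|^2.$$
Its maximum over $\lambda$ is the left side of (9). Its maximum over $w$ is the form of $\Gamma-T$ at $(\lambda,\delta)$. Both conditions are therefore equivalent to its negative definiteness, or to its negative semidefiniteness in the non-strict case. ∎

**Theorem 1.** Let Assumption 1 hold, and choose a majorant at each $\omega\in\bar{\mathbb R}$, with arbitrary dependence on $\omega$. Suppose that, for every $j$, we have $\check E_j,F_j\in\mathcal{RH}_\infty$ and
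$$\pi_j(v+\tau\Psi_jv,\ \tau\Theta_jv)\ge0\qquad\text{for all }v,\ \tau\in[0,1],\ \omega\in\bar{\mathbb R}.\tag{10}$$
Then $\mathcal F_l(S,\hat\Sigma)$ is well-posed and internally stable, and (1) holds. The same is true if only some of the subsystems are replaced.

*Proof.* Let $Q_\tau=I+\tau(\Psi-N\Theta)\in\mathcal{RH}_\infty$. Fix $\omega$ and $\tau$, and suppose $Q_\tau v=Bw$. The signals (6) with $f=\tau F\xi$ then satisfy (2). By (9) and (10),
$$\|C\delta\|<\|w\|\quad\text{unless }(\delta,w)=0.\tag{11}$$

If $w=0$, then $\delta=0$, and so $u=0$. By (6), $v=-\check Ef$ and $\xi=-\check E\delta=0$. Hence $f=0$ and $v=0$.

Thus $\det Q_\tau$ has no zero on the extended imaginary axis for any $\tau\in[0,1]$. Since $Q_0=I$, the argument principle gives $Q_1^{-1}\in\mathcal{RH}_\infty$. By Lemma 1, $Q_1=(I-N\Delta)(I+\Psi)$, so
$$\begin{bmatrix}I\\\hat\Sigma\end{bmatrix}(I-S_{22}\hat\Sigma)^{-1}=\begin{bmatrix}I+\Psi\\\Sigma(I+\Psi)+\Theta\end{bmatrix}Q_1^{-1}(I-S_{22}\Sigma)^{-1}\in\mathcal{RH}_\infty.$$
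As $S$ is stable, this proves well-posedness and internal stability.

Moreover, $V_C\Lambda_CW_C=C\Theta Q_1^{-1}B$. By (11), this matrix has norm below one at every frequency, and compactness of $\bar{\mathbb R}$ gives (1). The last claim holds because $F_j=0$ satisfies (10). ∎

Condition (10) concerns one subsystem only. The next result splits it into a priori specifications on abstraction and reduction. Where $I-\Sigma_j\check E_j$ is invertible, define
$$H_j=\check E_j(I-\Sigma_j\check E_j)^{-1},\qquad\alpha_j=\|V_j(H_j-Z_j)W_j\|,\qquad\beta_j=\|W_j^{-1}\Theta_jV_j^{-1}\|.$$
The number $\alpha_j$ does not depend on $\hat\Sigma_j$, and $\beta_j$ is a weighted norm of $F_j$. Also let $\kappa=\|V(N-Z)W\|$. Taking $w=0$ in (9) shows that $\kappa<1$.

**Corollary 1.** At a given frequency, each of the following implies (10):

1. $\beta_j(1+\alpha_j)\le1$;
2. $\alpha_j\le1$ and $\Delta_j\in\mathbb B_j$.

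Suppose further that $\check E_j$ is a well-posed, internally stable interconnection obtained by subsystem abstraction, with stable errors satisfying
$$\kappa\,\|W_l^{-1}\Lambda_{A,l}(I-Z_l\Lambda_{A,l})^{-1}V_l^{-1}\|\le1\qquad(l\ne j).\tag{12}$$
Then $H_j$ exists and $\alpha_j\le\kappa$. In particular, this holds for an exact environment that is well-posed and internally stable.

*Proof.* Put $A=V_j(H_j-Z_j)W_j$, $\Phi=W_j^{-1}\Theta_jV_j^{-1}$ and $x=V_jv$. Since $\Psi_j=H_j\Theta_j$, the left side of (10) equals
$$\|x+\tau A\Phi x\|^2-\tau^2\|\Phi x\|^2.$$
In case 1, $\|x+\tau A\Phi x\|\ge(1-\alpha_j\beta_j)\|x\|\ge\beta_j\|x\|$. In case 2, the expression is concave in $\tau$. It is nonnegative at $\tau=0$, and at $\tau=1$ by Lemma 1.

For the second part, any $y_j$ extends to signals with $u=S_{22}y$, $u_j=\check E_jy_j$ and $\delta_l=\Lambda_{A,l}u_l$ for $l\ne j$. Then $u=N\delta$, so
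$$\sum_l\big(\|V_l(u_l-Z_l\delta_l)\|^2-\kappa^2\|W_l^{-1}\delta_l\|^2\big)\le0.$$
The terms with $l\ne j$ are nonnegative by (12). Therefore
$$\|V_j(u_j-Z_j\delta_j)\|\le\kappa\|W_j^{-1}\delta_j\|,\qquad \delta_j=(I-\Sigma_j\check E_j)y_j.$$
If $\delta_j=0$, then $u_j=0$ and $y_j=0$. So $H_j$ exists and $u_j=H_j\delta_j$, which gives $\alpha_j\le\kappa$. ∎

One solution of (7) thus serves both abstraction variants, and each subsystem can choose its own balance between $\alpha_j$ and $\beta_j$. For scalar subsystems and scalar external channels, (7) has size $2k$ and $4k$ real unknowns. The subsystem abstraction test of [1] has size $2k^2-k+1$ and $4k(k-1)^2+k$ real scaling unknowns.

### 3.3. Relation to the existing test

We first show that any certificate built from local Hermitian forms yields a majorant, however many auxiliary signals it uses.

**Lemma 3.** Fix a frequency. For each $j$, let $q_j$ be a Hermitian form in a finite-dimensional variable $x_j$, and let $L_j$ be a linear map from $x_j$ to a pair $(u_j,\delta_j)$. Assume that:

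1. for every $u_j$, some $x_j$ satisfies $L_jx_j=(u_j,0)$ and $q_j(x_j)\ge0$;
2. $\sum_jq_j(x_j)+\|C\delta\|^2-\|w\|^2<0$ for every $(x,w)\ne0$ whose pairs $L_jx_j$ satisfy (2).

Then there is a majorant with $\pi_j(L_jx_j)\ge q_j(x_j)$ for all $j$ and $x_j$.

*Proof.* Treat $(x,\delta,w)$ as independent, with $u$ defined by (2). The form in condition 2 is negative definite on the subspace where $L_jx_j=(u_j,\delta_j)$ for all $j$. By Finsler's lemma, subtracting $K\sum_j\|L_jx_j-(u_j,\delta_j)\|^2$ makes it negative definite everywhere when $K$ is large.

In particular, each $q_j-K\|L_j\cdot\|^2$ is negative definite. Hence
$$\pi_j(u_j,\delta_j):=\epsilon\|u_j\|^2+\max_{x_j}\big(q_j(x_j)-K\|L_jx_j-(u_j,\delta_j)\|^2\big)$$
is a Hermitian form, and (9) holds for small $\epsilon>0$. Clearly $\pi_j(L_jx_j)\ge q_j(x_j)$.

By condition 1, $\pi_j(u_j,0)\ge\epsilon\|u_j\|^2$. Completing the square therefore puts $\pi_j$ in the form (8) with $X_j\succ0$. Lemma 2 gives (7). ∎

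**Theorem 2.** Suppose the assumptions and the test (5) of Section 2.3 hold.

1. For environment abstraction, one family of majorants satisfies the hypotheses of Theorem 1 for all admissible abstraction and reduction errors.
2. For subsystem abstraction, fix any admissible abstraction errors. Then one family of majorants satisfies the hypotheses of Theorem 1 for all admissible reduction errors.

*Proof.* For part 1, $\check E_j$ is clearly stable. Fix a frequency and write $o_j=E_jy_j+d_j$ and $o_j'=E_j\eta_j+d_j'$. The variable $x_j=(u_j,f_j,d_j,d_j')$ determines all signals in (4), because
$$\eta_j=\Sigma_j(u_j-E_jf_j-d_j+d_j').$$
Let $q_j$ be $q_{F,j}$ plus the term of $q_A$ that belongs to $\Lambda_{E,j}$.

Condition 1 of Lemma 3 holds with $f_j,d_j,d_j'$ zero. Condition 2 is (5), since $(f,d,d',w)=0$ implies $\delta=0$ and then $u=0$. The lemma gives a majorant.

For admissible errors, connect the abstraction blocks and set $f_j=\tau F_j\xi_j$. Then $q_j\ge0$, and (6) gives (10).

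For part 2, we first prove that $\check E_j$ is stable. Suppose that its defining loop, with errors $\tau\Lambda_{A,l}$, has a nonzero unforced solution for some $\omega\in\bar{\mathbb R}$ and $\tau\in[0,1]$. Its error-block outputs are not all zero, because the exact environment is well-posed and internally stable.

Insert this solution in both copies of $\check E_j$, so that $o_j=o_j'$. Set $\xi_j=-o_j$ and all remaining signals to zero. This solves (4) and makes the left side of (5) nonnegative, a contradiction. The argument principle, applied along $\tau$, now gives $\check E_j\in\mathcal{RH}_\infty$.

Next, connect all abstraction blocks, so that $q_A\ge0$. Apply Lemma 3 with $x_j=(v_j,f_j)$, the map (6), and $q_j=q_{F,j}$. Condition 1 holds with $f_j=0$. Condition 2 follows from (5), since $(f,w)=0$ implies $v=0$. Setting $f_j=\tau F_j\xi_j$ again gives (10). ∎

The open-loop tests of [3, 4, 5] correspond to $\check E=0$ and $Z=0$, with the scalings absorbed in $X$ and $Y$.

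## 4. Optimizing the accuracy specifications

Fix a frequency. We measure the tolerance given to subsystem $j$ by
$$\varepsilon_j=(\det V_j)^{1/m_j}(\det W_j)^{1/p_j}.$$
This is the radius of the spectral-norm ball with the same volume as $\{W_j\Phi V_j\mid\|\Phi\|\le1\}$. The map $\Delta_j\mapsto\Delta_j(I-Z_j\Delta_j)^{-1}$ has the identity as its derivative at zero, so different choices of $Z_j$ are measured on the same scale.

Choose priorities $b_j>0$ with $\sum_jb_j=1$ and a margin $\epsilon>0$. Over matrices $T$ structured as in (7), consider
$$\text{minimize }\ J(T)=-\sum_jb_j\log\varepsilon_j\qquad\text{subject to }\ T\succeq\Gamma+\epsilon I.\tag{13}$$
The objective is concave, so (13) is not a convex program in the usual sense.

**Algorithm 1.** Start from $T^{(0)}=(\|\Gamma\|+\epsilon)I$. Given $T^{(n)}$, let $T^{(n+1)}$ minimize
$$\ell_n(T)=\sum_j\Big(\frac{b_j}{2m_j}\operatorname{tr}\big((X_j^{(n)})^{-1}X_j\big)+\frac{b_j}{2p_j}\operatorname{tr}\big((Y_j^{(n)})^{-1}Y_j\big)\Big)$$
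subject to the constraint in (13).

Each step is a semidefinite program. Call a pair $(X,Y)$ feasible if it satisfies that constraint for some $Z$, and write
$$X_0\#_tX_1=X_0^{1/2}\big(X_0^{-1/2}X_1X_0^{-1/2}\big)^tX_0^{1/2}.$$

**Lemma 4.** If $(X,Y)$ and $(X',Y')$ are feasible, so is $(X\#_tX',\,Y\#_tY')$ for every $t\in[0,1]$.

*Proof.* Put $B_\epsilon=[\,B\ \ \sqrt\epsilon I\,]$ and $C_\epsilon^H=[\,C^H\ \ \sqrt\epsilon I\,]$. Let $V,W$ be any block-diagonal matrices with $V^HV=X^{-1}$ and $WW^H=Y^{-1}$. By the non-strict form of Lemma 2, $(X,Y)$ is feasible exactly when
$$\begin{bmatrix}VNW&VB_\epsilon\\C_\epsilon W&0\end{bmatrix}\tag{14}$$
has norm at most one in the quotient by the subspace of matrices $\operatorname{diag}(Z_1,\dots,Z_k,0)$.

Insert in (14) the analytic functions
$$V(\zeta)=(X^{-1/2}X'X^{-1/2})^{-\zeta/2}X^{-1/2},\qquad W(\zeta)=Y^{-1/2}(Y^{-1/2}Y'Y^{-1/2})^{-\zeta/2}.$$
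They are bounded on the strip $0\le\operatorname{Re}\zeta\le1$. For $\operatorname{Re}\zeta=t$, they satisfy $V^HV=(X\#_tX')^{-1}$ and $WW^H=(Y\#_tY')^{-1}$.

The quotient norm is therefore at most one on both boundary lines. The three-lines theorem, applied in the quotient space, gives the same bound inside the strip. ∎

**Theorem 3.** Problem (13) attains its minimum $J^*$, and Algorithm 1 satisfies, for $n\ge1$,
$$J(T^{(n)})-J^*\le\frac{4D^2}{n},\qquad D=\max\Big\{1,\ \frac1\nu\log\Big(1+\frac{\|\Gamma\|}\epsilon\Big)\Big\},\qquad \nu=\min_j\frac{b_j}{2\max(m_j,p_j)}.$$

*Proof.* The objective is a weighted average of the logarithms of the eigenvalues of the $X_j$ and $Y_j$. Its weights $\nu_i$ are at least $\nu$ and sum to one. At feasible points, all these eigenvalues are at least $\epsilon$.

On the sublevel set $J\le J(T^{(0)})$, the eigenvalues therefore lie in $[\epsilon,\epsilon e^D]$. The constraint then bounds $Z$, so a minimizer $T^*$ exists. The sublevel sets of $\ell_n$ are compact as well, so each step is well defined.

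Since $\log x\le x-1$,
$$J(T)-J(T^{(n)})\le\ell_n(T)-1.$$
As $\ell_n(T^{(n)})=1$, the gaps $g_n=J(T^{(n)})-J^*$ do not increase.

Let $e^{\lambda_i}$ be the eigenvalues of the matrices $(X_j^{(n)})^{-1}X_j^*$ and $(Y_j^{(n)})^{-1}Y_j^*$. Then $|\lambda_i|\le D$ and $\sum_i\nu_i\lambda_i=-g_n$. At the feasible point given by Lemma 4, and for $0\le t\le1/D$, the value of $\ell_n$ is
$$\sum_i\nu_ie^{t\lambda_i}\le1-tg_n+t^2D^2.$$
Because $g_n\le D$, we may take $t=g_n/(2D^2)$. This gives $g_{n+1}\le g_n-g_n^2/(4D^2)$. Hence $1/g_{n+1}\ge1/g_n+1/(4D^2)$ as long as the gaps are positive, which proves the bound. ∎

**Remark 1.** Every majorant has a positive margin, so $J^*$ tends to the infimum over all majorants as $\epsilon\downarrow0$. This includes the majorants of Theorem 2. A feasible point at $\omega_0$ also remains a majorant wherever $\|\Gamma(\omega)-\Gamma(\omega_0)\|<\epsilon$. Finitely many instances of (13) therefore provide the majorants required in Theorem 1.

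## 5. Bounds on the conservatism

An exact and tractable test is not to be expected in general, since computing the complex structured singular value is NP-hard [18]. We instead compare (7) with the true worst case over arbitrary specification sets.

Fix a frequency and compact sets $\mathbb U_j\subset\mathbb C^{p_j\times m_j}$ containing zero. They need not be convex or connected. Their true worst-case error is
$$\gamma=\sup_{\Delta_j\in\mathbb U_j}\|C\Delta(I-N\Delta)^{-1}B\|,$$
with $\gamma=\infty$ if an inverse fails to exist.

For $\theta>0$, let $\Gamma_\theta$ be $\Gamma$ with $B$ and $C$ divided by $\sqrt\theta$. The *certified error* $\bar\gamma$ is the infimum of the $\theta$ for which $\Gamma_\theta$ has a majorant with $\mathbb U_j\subset\mathbb B_j$ for all $j$. Lemma 2 gives $\gamma\le\bar\gamma$. Put
$$c=4\max_j\sqrt{m_jp_j},\qquad\gamma_1=\max_{\Delta_j\in\mathbb U_j}\|C\Delta B\|.$$

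**Lemma 5.** For every $a>c\gamma_1$, there are $P_j,R_j\succ0$ such that $\|R_j^{-1/2}\Delta_jP_j^{-1/2}\|\le1$ on $\mathbb U_j$, and
$$BB^H\prec aP^{-1},\qquad C^HC\prec aR^{-1}.$$

*Proof.* The norm conditions are equivalent to $\left[\begin{smallmatrix}R_j&\Delta_j\\\Delta_j^H&P_j\end{smallmatrix}\right]\succeq0$, so they define a nonempty convex set $\mathbb K$. The other two conditions are equivalent to $B^HPB\prec aI$ and $CRC^H\prec aI$.

Suppose that no point of $\mathbb K$ satisfies both. By separation, there are $\sigma,\rho\succeq0$ with $\operatorname{tr}\sigma+\operatorname{tr}\rho=1$ such that, on $\mathbb K$,
$$a\le\sum_j\big(\operatorname{tr}\sigma_jP_j+\operatorname{tr}\rho_jR_j\big),\qquad\sigma_j:=B_j\sigma B_j^H,\quad\rho_j:=C_j^H\rho C_j.$$
For $\epsilon\ge0$, let $s_j(\epsilon)=\epsilon+\max_{\mathbb U_j}\|(\rho_j+\epsilon I)^{1/2}\Delta_j(\sigma_j+\epsilon I)^{1/2}\|$. For $\epsilon>0$, the choice
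$$P_j=s_j(\epsilon)\sqrt{p_j/m_j}\,(\sigma_j+\epsilon I)^{-1},\qquad R_j=s_j(\epsilon)\sqrt{m_j/p_j}\,(\rho_j+\epsilon I)^{-1}$$
lies in $\mathbb K$. Letting $\epsilon\downarrow0$ gives
$$a\le\frac c2\sum_js_j(0).\tag{15}$$

Let $\Delta_j^0$ attain $s_j(0)$. Take independent circular complex Gaussian vectors $x$ and $w$ with covariances $\rho$ and $\sigma$, and put $\chi_j=x^HC_j\Delta_j^0B_jw$.

By the singular value decomposition, $\chi_j$ is distributed as a weighted sum of products of independent standard complex Gaussians, with largest weight $s_j(0)$. Conditioning on the two factors of that term and applying Jensen's inequality gives $\mathbb E|\chi_j|\ge\frac\pi4s_j(0)$. Circular symmetry then gives
$$\mathbb E\max(\operatorname{Re}\chi_j,0)=\frac1\pi\mathbb E|\chi_j|\ge\frac{s_j(0)}4.$$

For each outcome, choose $\Delta_j=\Delta_j^0$ if $\operatorname{Re}\chi_j>0$, and $\Delta_j=0$ otherwise. The definition of $\gamma_1$ yields
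$$\frac14\sum_js_j(0)\le\gamma_1\,\mathbb E\big(\|x\|\|w\|\big)\le\frac{\gamma_1}2.$$
With (15), this gives $a\le c\gamma_1$, a contradiction. ∎

**Theorem 4.**

1. Suppose $\gamma_1>0$. For the scaled sets $t\mathbb U_j$,
$$\limsup_{t\downarrow0}\frac{\bar\gamma(t)}{\gamma(t)}\le c.$$
2. Suppose that some matrix $G$ satisfies $N_{jl}=B_jGC_l$ for all $j\ne l$. If $\gamma$ is finite and $(c+1)\|G\|\gamma<1$, then
$$\gamma\le\bar\gamma\le\frac{c\gamma}{1-(c+1)\|G\|\gamma}.$$

*Proof.* For part 1, take $a,P,R$ from Lemma 5 and set $X=P^{-1}/t$, $Y=R^{-1}/t$ and $Z=0$. Then $t\mathbb U_j\subset\mathbb B_j$, and
$$t(T-\Gamma_{at})=\begin{bmatrix}P^{-1}-BB^H/a&-tN\\-tN^H&R^{-1}-C^HC/a\end{bmatrix}\succ0$$
for small $t$. Thus $\bar\gamma(t)\le at$, while $\gamma(t)=t\gamma_1+O(t^2)$. Now let $a\downarrow c\gamma_1$.

For part 2, the matrix $Z=N-BGC$ is block-diagonal. For $\Delta_j\in\mathbb U_j$, put $L=C\Delta(I-N\Delta)^{-1}B$. Since $\|GL\|<1$,
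$$\det(I-Z\Delta)=\det(I-N\Delta)\det(I+GL)\ne0,$$
and
$$C\Delta(I-Z\Delta)^{-1}B=L(I+GL)^{-1}.$$
Lemma 5 therefore applies to the compact sets $\{\Delta_j(I-Z_j\Delta_j)^{-1}\mid\Delta_j\in\mathbb U_j\}$ for every $a>c\gamma/(1-\|G\|\gamma)$. By hypothesis, we may also require $a\|G\|<1$.

Take $X=P^{-1}$ and $Y=R^{-1}$, so that $\mathbb U_j\subset\mathbb B_j$. For $\theta=a/(1-a\|G\|)$, we have $\theta^{-1}+\|G\|=a^{-1}$, and so
$$\begin{bmatrix}BB^H/\theta&BGC\\(BGC)^H&C^HC/\theta\end{bmatrix}\preceq\frac1a\begin{bmatrix}BB^H&0\\0&C^HC\end{bmatrix}\prec\begin{bmatrix}X&0\\0&Y\end{bmatrix}.$$
This is $T\succ\Gamma_\theta$. Letting $a$ decrease to its lower bound completes the proof. ∎

The factorization in part 2 always exists when $B$ has full row rank and $C$ has full column rank. This is the case when the accuracy specification covers all interface signals. Two-point sets then give a comparison with arbitrary modular reduction methods.

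**Corollary 2.** Let Assumption 1 hold, and let the environments be well-posed and internally stable. Suppose the factorization of Theorem 4 holds at every frequency with $\|G\|\le g$. Let $\hat\Sigma_j$ be stable models, obtained by any method. Assume that all $2^k$ interconnections of original and reduced subsystems are well-posed and internally stable, with weighted $\mathcal H_\infty$-error below $1/(c+(c+1)g)$. Then Theorem 1 certifies these models with $\check E_j=E_j$.

*Proof.* Theorem 4, with $\mathbb U_j=\{0,\Delta_j(i\omega)\}$, gives $\bar\gamma<1$ at every frequency. Since $\Gamma_\theta\succeq\Gamma$ for $\theta<1$, there is a majorant of $\Gamma$ with $\Delta_j\in\mathbb B_j$.

Both terms of (3) are closed-loop maps of stable interconnections, so $F_j\in\mathcal{RH}_\infty$. Corollary 1 gives $\alpha_j<1$, and hence (10). ∎

## 6. Reduction of an interconnection of delay lines

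### 6.1. The model

Let $k\ge10$ be even, and define
$$\phi_n(s)=\Big(\frac{n-s}{n+s}\Big)^n,\qquad\Sigma_j^{(n)}=\frac{1-(-1)^j\varrho\,\phi_n}{1+(-1)^j\varrho\,\phi_n},\qquad\varrho=\sqrt{\frac{12k-1}{12k+1}}.$$
Since $\phi_n(s)\to e^{-2s}$, these are order-$n$ models of lightly damped delay lines. They are connected at a common point by
$$z=u_1=\dots=u_k=12\Big(w-\sum_jy_j\Big).$$

On the closed right half-plane, including infinity, $|\phi_n|\le1$. Each $\Sigma_j^{(n)}$ is therefore stable and has positive real part there. Consequently, the interconnection and all environments are well-posed and internally stable.

We take $W_C=1$. The interconnected model is
$$h=\Big(\frac1{12}+\sum_j\Sigma_j^{(n)}\Big)^{-1}.$$
With $\mathbf 1$ the vector of ones, $N=-h\mathbf 1\mathbf 1^\top$, $B=h\mathbf 1$ and $C=-V_Ch\mathbf 1^\top$.

### 6.2. Certified orders

**Theorem 5.**

1. Fix $k$ and any scalar $V_C\in\mathcal{RH}_\infty$ with $|V_C(\infty)|<1/12$. There is an order $r$ such that, for every $n\ge r$, Theorem 1 certifies the models $\hat\Sigma_j=\Sigma_j^{(r)}$.
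2. Suppose models of orders $r_j$ are certified by either variant of (5), or by the open-loop scaled small-gain test. For every choice of accuracy specification, weights and scalings,
$$\sum_jr_j\ge(k-8)n.$$

*Proof of part 1.* Take $\check E_j=0$, so that $\Theta_j=F_j=\Delta_j$ and $\Psi_j=0$. Choose $\omega_0$ such that $|V_C(i\omega)|<1/12$ for $|\omega|\ge\omega_0$.

First consider $|\omega|\le\omega_0$. Since $|h|\le12$, there is a $K$, independent of $n$ and $\omega$, such that $T=KI$ is a majorant. For this majorant, (10) means $|\Delta_j|\le1/K$. The sequence $\Sigma_j^{(n)}(i\omega)$ converges uniformly on this interval, so the bound holds for all $n\ge r$ once $r$ is large.

Now fix $|\omega|>\omega_0$, possibly infinite. Take $x_j=(u_j,y_j)$, $L_jx_j=(u_j,y_j-\Sigma_ju_j)$ and
$$q_j=\tfrac16\operatorname{Re}(\bar u_jy_j)-\epsilon|y_j|^2.$$
The segment from $\Sigma_j$ to $\hat\Sigma_j$ is a compact subset of the open right half-plane. For small $\epsilon>0$, we thus have $q_j\ge0$ whenever $y_j=(\Sigma_j+\tau\Delta_j)u_j$ with $\tau\in[0,1]$.

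With $\zeta=z/12$, the interconnection equations give
$$\sum_jq_j-|w|^2=-|\zeta|^2-|\zeta-w|^2-\epsilon\|y\|^2.$$
The output error is $z-hw=(12-h)\zeta+h(\zeta-w)$. Also $|12-h|^2+|h|^2\le144$, because $\operatorname{Re}(1/h)\ge1/12$. By the Cauchy–Schwarz inequality,
$$|C\delta|^2\le144|V_C|^2\big(|\zeta|^2+|\zeta-w|^2\big).$$
Both conditions of Lemma 3 follow, and the resulting majorant satisfies (10). ∎

*Proof of part 2.* Consider the $n$ frequencies
$$\omega_q=n\tan\frac{(2q-1)\pi}{4n},\qquad q=1,\dots,n.$$
There $\phi_n=(-1)^qi$, so $|\Sigma_j|=1$ and $\operatorname{Re}\Sigma_j=1/(12k)$. The imaginary part of $\Sigma_j$ exceeds $1/2$ in modulus and alternates in sign with both $j$ and $q$. In particular, $h=6$.

Call $j$ *inaccurate* at $\omega_q$ if $|\Delta_j(i\omega_q)|\ge1/2$, or if $\Delta_j$ has a pole there. We claim that at most four indices are inaccurate at each $\omega_q$.

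Take $w=0$, with $\delta_j=1$ for three indices and $f_j=\delta_j=0$ for all others. Then (2) gives $u_j=-18$ for every $j$. Connect any admissible abstraction for which $H_j$ exists at the three indices. By (6), the inequality $|f_j|\le|F_j||\xi_j|$ at such an index is equivalent to
$$|F_j|\,|1-\Sigma_j\check E_j|^2\,|18+H_j|\ge1.\tag{16}$$
If all three indices satisfied (16), there would be a nonzero unforced solution within the admissible bounds, contradicting (5). So, for each admissible abstraction, at most two indices satisfy (16).

We apply this twice, keeping the actual values $F_j$.

- For the abstraction actually used, (16) reads $|\Theta_j||18+H_j|\ge1$.
- The exact environments are also admissible. For them, $H_j=-6$ and $1-\Sigma_jE_j=(1-6\Sigma_j)^{-1}$. Hence (16) holds whenever $|F_j|\ge49/12$.

Now let $j$ be inaccurate, and use the actual abstraction. Both $1-\Sigma_j\check E_j$ and $F_j$ are nonzero at $\omega_q$, since otherwise $\Theta_j=\Psi_j=0$ and $\Delta_j=0$. Lemma 1 gives $|1/\Theta_j+H_j|\le2$. With $a=|H_j|$, it follows that $1/|\Theta_j|\le a+2$.

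If the first condition fails, then $18-a<1/|\Theta_j|\le a+2$, so $a>8$. In that case
$$|F_j|=|\Theta_j|\,|1+\Sigma_jH_j|^2\ge\frac{(a-1)^2}{a+2}\ge\frac{49}{10},$$
and the second condition holds. This proves the claim. For the open-loop test, $H_j=0$, and every inaccurate index already satisfies the first condition.

Let $n_j$ count the frequencies at which $j$ is inaccurate, so that $\sum_jn_j\le4n$. Write $\hat\Sigma_j=P/Q$, with coprime real polynomials of degree at most $r_j$. Then $\operatorname{Im}\big(P(i\omega)Q(-i\omega)\big)$ is an odd polynomial in $\omega$ of degree at most $2r_j-1$. Unless it vanishes identically, it has at most $r_j-1$ positive zeros.

At each $\omega_q$ where $j$ is accurate, this polynomial has the sign of $\operatorname{Im}\Sigma_j$. If $n-2n_j\ge1$, it is therefore nonzero and changes sign in at least $n-1-2n_j$ of the intervals $(\omega_q,\omega_{q+1})$. Thus $r_j\ge n-2n_j$, which is trivial when $n-2n_j\le0$. Summing over $j$ completes the proof. ∎

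**Remark 2.** The proof of part 2 uses only the absence of unforced solutions within the admissible bounds. The lower bound therefore persists if the scaled inequality is replaced by the exact structured singular value test. The loss comes from the shape of the earlier specifications. A majorant can impose a small error at low frequencies and a passivity-type constraint at high frequencies.

## 7. Conclusions

A block-diagonal majorant of one Hermitian matrix provides low-level specifications that guarantee the stability and accuracy of a reduced interconnection. The resulting test accepts every model certified by the strict form of [1, Theorem 3], and its advantage in certified order is unbounded. For a prescribed margin, the geometric mean of its tolerances can be maximized globally at each frequency.

The test remains a sufficient condition. Its conservatism is bounded independently of $k$ in the two regimes of Theorem 4, and we claim no such bound outside them. As in [1], forming the test requires the frequency response of the full model. Finding the lowest-order model within a given specification remains a separate problem.
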